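# A Dichotomy for Inference in Graphical Models over Finite Commutative Monoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which finite algebras permit efficient exact inference in factor-graphs of bounded arity. We allow any number of marginalization operations, require only that every operation defines a commutative monoid, and assume no distributive law. We give a condition on the operation tables that can be checked in polynomial time. If it holds, inference takes polynomial time on all graphs, because every marginalization equals a weighted sum over a Hamming ball of constant radius. If it fails, inference is NP-hard or $\mathrm{Mod}_\ell\mathrm P$-hard for some prime $\ell$. The tractable side includes arbitrarily long alternations of operations that cannot be interchanged. The proof separates the generic value of a marginal from its exceptional values, and then decomposes the generic value one prime at a time.

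## 1. Introduction

Many problems in probabilistic reasoning, decoding, constraint satisfaction and databases have a common form. Local functions are combined by one operation, and variables are then eliminated by others. The algebraic study of this form has mostly produced sufficient conditions for efficient inference, combining a distributive law with a tree-like graph [Shenoy and Shafer 1990; Aji and McEliece 2000]. Later frameworks admit several elimination operations [Pralet et al. 2007; Abo Khamis et al. 2016].

Ravanbakhsh and Greiner [2014] removed the distributive law from the definition of inference and asked how its complexity depends on the operations. They observed that sum-sum, min-min and max-max inference are easy, and that inference in every nontrivial commutative semiring is NP-hard under randomized reductions. They also identified an obstacle to message passing with several marginalizations: distinct operations cannot in general be interchanged. Eiter and Kiesel [2023] refined the semiring case, relating it to NP and to modular counting classes. These results leave open which sequences of operations make inference easy. To our knowledge, no classification was known even for two operations on a finite set.

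Two neighbouring lines of work bear on this question. The first gives gap theorems for regular leaf languages, in which a finite monoid aggregates the outputs of an arbitrary polynomial-time computation [Borchert 1995; Glaßer 2004]. In a factor-graph the aggregated function is much more restricted, and this restriction creates the tractable cases. The second uses Ramsey arguments to find solutions of small Hamming weight to an equation or program over a nilpotent group [Goldmann and Russell 2002; Barrington et al. 2000]. This treats one existential quantifier, and it is the closest precedent for our algorithm. A dichotomy is not automatic in this area: circuit satisfiability over finite algebras has cases of intermediate complexity, under plausible hypotheses [Idziak et al. 2020].

We classify all finite sequences of commutative monoid operations on a finite set. Section 2 defines the problem, and Section 3 states the dichotomy with several consequences. Section 4 proves hardness. Section 5 derives the algorithm from a locality theorem, which is proved in Section 6.

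## 2. The problem of inference

We use the framework of Ravanbakhsh and Greiner [2014], with a finite set of values, an identity for each operation, and a bound on the arity of factors.

**Definition 2.1.** An **inference algebra** is a tuple $\mathcal A=(S,\oplus_0,\ldots,\oplus_M)$, where $S$ is finite and each $(S,\oplus_m)$ is a commutative monoid. We call $\otimes=\oplus_0$ the **expansion** operation and the others **marginalization** operations.

**Definition 2.2.** An instance of $\mathrm{Inf}_d(\mathcal A)$ consists of

- variables $x_i$ with explicitly listed, finite, nonempty domains $X_i$;
- a partition of the variables into blocks $J_1,\ldots,J_M$;
- a nonempty list of $S$-valued factors $f_I$, each given as a table on at most $d$ variables.

The task is to compute the **integral**
$$
q(\emptyset)=\bigoplus^{M}_{x_{J_M}}\cdots\bigoplus^{1}_{x_{J_1}}\ \bigotimes_I f_I(x_I).
$$
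A block may be empty, which has the same effect as a variable with a one-element domain.

Since $S$ is finite, this task is equivalent to deciding whether the integral equals a given value. A marginal over a polynomial-size domain is a polynomial number of integrals.

When working **at level $m$**, we write $+$ for $\oplus_m$, $0$ for its identity, and $na$ for a sum of $n$ copies of $a$. Put $K=|S|!$. For a prime $p$, write $K=K_pK_{p'}$, where $K_p$ is the largest power of $p$ dividing $K$. Define
$$
a\preceq b\iff Ka+Kb=Kb .
$$
For an idempotent $e$, let $U_e=\{a:a\preceq e\}$ and $H_e=\{a+e:a\in U_e\}$.

**Lemma 2.3.** At every level:

1. $Ka$ is idempotent, and for $n\ge K$ the element $na$ depends only on $a$ and $n\bmod K$.
2. The relation $\preceq$ is transitive, and $H_e$ is an abelian group with identity $e$ and exponent dividing $K$.
3. If a sum $\sigma$ has at least $K|S|$ terms $b$ with $a\preceq b$, then $\sigma+Ka=\sigma$.

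*Proof.* The sequence $a,2a,\ldots$ has index and period at most $|S|$, which gives (1). If $a\preceq b\preceq c$, then $Ka+Kc=Ka+Kb+Kc=Kc$. The set $U_e$ is closed under addition, and $K(a+e)=e$ for $a\in U_e$. This gives (2). In (3), some $b\succeq a$ occurs $K$ times, so $\sigma=\sigma+Kb=\sigma+Kb+Ka=\sigma+Ka$. ∎

## 3. The inference dichotomy

The criterion records pairs of values between which a marginal can be made to switch. The relation $T_\infty^m$ describes switches controlled by a CNF formula, and $T_p^m$ describes switches controlled by a polynomial modulo $p$.

**Definition 3.1.** Let $T_\infty^{-1}$ and all $T_p^{-1}$ be the equality relation on $S$. For $0\le m\le M$, use level-$m$ arithmetic to define submonoids of $S\times S$:

- $T_\infty^m$ is generated by $(a,b)$ and $(0,Kb)$, for $(a,b)\in T_\infty^{m-1}$.
- $T_p^m$ is generated by $(a,b)$, $(Ka,(K+K_{p'})b)$ and $((K+K_{p'})a,Kb)$, for $(a,b)\in T_p^{m-1}$.

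The algebra is **tame** if, at every level $m$ and for every prime $p$,
$$
a+Kb=b+Kb\qquad\text{for all }(a,b)\in T_\infty^{m-1},\tag{T1}
$$
$$
K_pa+Ka+Kb=K_pb+Ka+Kb\qquad\text{for all }(a,b)\in T_p^{m-1}.\tag{T2}
$$

All these relations are reflexive, and both conditions hold trivially at level $0$. If $p>|S|$, then $T_p^m$ is equality. The remaining relations are closures inside $S\times S$, and multiples can be computed by repeated doubling. Tameness is therefore decidable in time polynomial in the size of the operation tables.

**Theorem 3.2 (Dichotomy).** *Let $\mathcal A$ be an inference algebra.*

1. *If $\mathcal A$ is tame, then $\mathrm{Inf}_d(\mathcal A)$ is solvable in polynomial time for every fixed $d$. Each marginalization can be replaced by the same operation over a polynomial-size multiset of assignments that does not depend on the factors.*
2. *Otherwise, for some fixed $d$, the problem $\mathrm{Inf}_d(\mathcal A)$ is NP-hard or $\mathrm{Mod}_\ell\mathrm P$-hard for some prime $\ell$. The reduction is deterministic and makes one query.*

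In the second case inference is always NP-hard under randomized reductions [Valiant and Vazirani 1986]. Thus, unless $\mathrm{NP}=\mathrm{RP}$, tameness is necessary and sufficient for polynomial-time inference at every fixed arity. Below, "hard" refers to the second alternative.

### 3.1. Single marginalization

For $M=1$ the criterion is an explicit list of identities. Powers here refer to $\otimes$.

**Corollary 3.3.** The algebra $(S,\otimes,\oplus)$ is tame if and only if, for all $a,g\in S$ and all primes $p$, the pair $(a,\ a\otimes g^K)$ satisfies (T1) and the pair $(a\otimes g^K,\ a\otimes g^{K+K_{p'}})$ satisfies (T2).

*Proof.* The two families of pairs are submonoids of $T_\infty^0$ and $T_p^0$, respectively, and contain their generators. For the generator $(g^{K+K_{p'}},g^K)$, take $a=g^{K+K_{p'}}$ and use $g^{2K-1}$ in place of $g$. ∎

**Example 3.4.** In a nontrivial finite semiring, the pair $(1,0)$ violates (T1). This recovers the known hardness of semiring inference for finite semirings.

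**Example 3.5.** Consider product-sum inference $\prod_x\sum_I f_I(x_I)$ modulo $n$. Here $T_\infty^0$ is equality, and $T_p^0$ relates elements whose difference has $p$-power additive order.

If $n$ is a power of two, all multiplicative subgroups are $2$-groups, so the algebra is tame. If an odd prime $p$ divides $n$, choose $u\equiv-1$ modulo the $p$-part of $n$ and $u\equiv1$ modulo the rest. Then $(1,u)$ violates (T2), so inference is hard.

### 3.2. Several marginalizations

**Corollary 3.6.**

1. Suppose all operations are idempotent, and let $a\le_m b$ mean $a\oplus_m b=b$. Then $\mathcal A$ is tame if and only if each order $\le_m$ extends $\le_{m-1}$.
2. Suppose all operations are group operations. Then $\mathcal A$ is tame if and only if, for each $p$, they all induce the same partition of $S$ into cosets of the Sylow $p$-subgroup.

*Proof.* In (1), condition (T2) always holds, and (T1) says that $T_\infty^{m-1}$ is contained in $\le_m$. When this holds, $T_\infty^m$ equals $\le_m$.

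In (2), every $T_\infty^m$ is equality. Condition (T2) says that $T_p^{m-1}$ is contained in the Sylow coset relation at level $m$, and then $T_p^m$ equals that relation. The cosets have the same size at every level, so containment forces equality. ∎

**Example 3.7.** Let $S=\{0,\ldots,k\}$ and let $\otimes$ be addition modulo $k+1$. Choose each marginalization to be either $\max$ or the capped sum $\min(a+b,k)$, in any order.

Every pair in $T_\infty^m$ satisfies $a\le b$, which gives (T1) for both operations. The two sides of (T2) also agree: they equal $\max(a,b)$ for the first operation, and for the second they equal $k$ unless $a=b=0$. Hence every fixed alternation is tractable on all graphs, although for $k\ge2$ the two marginalizations cannot be interchanged.

## 4. Hard inference problems

### 4.1. Formulas and polynomials

**Definition 4.1.** A **formula of level $-1$**, or leaf, is a function from a product of finite sets to $S$. A **formula of level $m$** is the $\oplus_m$-sum of a nonempty finite list of formulas of level $m-1$. A formula has **width** $d$ if each leaf depends on at most $d$ variables.

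**Lemma 4.2.** Let $1\le m\le M$. From a formula $F$ of level $m-1$ and fixed width $d$, one can construct in polynomial time an instance of $\mathrm{Inf}_{d+m-1}(\mathcal A)$ whose integral is the $\oplus_m$-sum of $F(x)$ over all $x$.

*Proof.* For $j=m-1,\ldots,1$, give all level-$j$ nodes the same number of children by adding constant formulas equal to the identity of $\oplus_j$. Put in $J_j$ one variable $y_j$ whose domain indexes these children. The tuple $y$ then addresses a level-$0$ node.

For every leaf, introduce a factor that equals the leaf when $y$ addresses its parent and equals the identity of $\otimes$ otherwise. Put $x$ in $J_m$ and leave the higher blocks empty. ∎

A map $P$ from a product of finite sets to an abelian group has **degree** at most $D$ if it is a sum of maps that each depend on at most $D$ variables. The next fact is standard; see Aichinger and Moosbauer [2021] for this use of group rings.

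**Lemma 4.3.** Let $A,B$ be finite abelian $p$-groups and let $h:A\to B$ be any map. There is a constant $s$ such that $\deg(h\circ P)\le s\deg P$ for every $A$-valued $P$. For fixed degree, a representation of $h\circ P$ can be computed from one of $P$ in polynomial time.

*Proof.* Choose $k$ with $p^kB=0$ and extend $h$ linearly to the group ring $(\mathbb Z/p^k)[A]$. Each $[a]-1$ is nilpotent, since its $|A|$-th power is divisible by $p$. The ideal generated by these elements is therefore nilpotent, say with vanishing $(s+1)$-st power. For $P=\sum_jP_j$, expand
$$
[P]=\prod_j\bigl(1+([P_j]-1)\bigr).
$$
Only terms involving at most $s$ of the $P_j$ survive. Now apply $h$. ∎

### 4.2. The reductions

A **test** is a $\{0,1\}$-valued function of a bounded number of variables. An **$\infty$-switch** is a Boolean function $\chi$ given as the disjunction of a nonempty list of tests. A **$p$-switch** is a Boolean function $\chi$ given with two lists of tests, whose numbers of true members are congruent modulo $K_p$ to $\chi$ and $1-\chi$, respectively.

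**Lemma 4.4.** Let $\ast$ be $\infty$ or a prime, and let $(a,b)\in T_\ast^m$. From a $\ast$-switch $\chi$ one can construct in polynomial time a level-$m$ formula of bounded width that equals $a$ where $\chi=0$ and $b$ where $\chi=1$.

*Proof.* At level $-1$ use a constant. At level $m$, pairs can be added by concatenating lists of children, so it suffices to realize the generators. Suppose $G$ realizes $(a,b)$ at level $m-1$. Using $G$ as the only child realizes $(a,b)$ at level $m$.

The leaves of any formula can be relabelled by constants so that it has any prescribed value: assign that value to the first child, assign the appropriate identity to the other children, and recurse. Fix such a relabelling of $G$ whose value is the identity of $\oplus_m$.

For a test $\tau$, let $G^\tau$ use the original leaves when $\tau=1$ and the relabelled leaves when $\tau=0$. This increases the width by a constant. Summing $G^\tau$ over a list of tests gives $\nu(x)G(x)$, where $\nu(x)$ is the number of true tests.

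For an $\infty$-switch, $K\nu G$ realizes $(0,Kb)$. For a $p$-switch, $(K+K_{p'}\nu)G$ realizes $(Ka,(K+K_{p'})b)$ with the first list, and $((K+K_{p'})a,Kb)$ with the second. Each level increases the size by a polynomial factor. ∎

*Proof of Theorem 3.2(2).* Take a 3-CNF formula with $n$ variables, $k\ge1$ clauses and $s$ satisfying assignments. Let $v_j(x)$ indicate that clause $j$ is violated. Deciding whether $s>0$ is NP-hard, and computing $s\bmod\ell$ is $\mathrm{Mod}_\ell\mathrm P$-hard.

*Suppose $(a,b)$ violates (T1) at level $m$.* By adding variables fixed by unit clauses, assume $2^n-s\ge K$. Apply Lemmas 4.4 and 4.2 to $\chi=\bigvee_jv_j$. The resulting integral is
$$
u=sa+(2^n-s)b.
$$
If $a\not\preceq b$, then $Ku=Kb$ exactly when $s=0$.

If $a\preceq b$, put $e=Kb$. The element $g=(a+e)-(b+e)$ of $H_e$ is not the identity, and $u=2^n(b+e)+sg$ in that group. Thus $u$ determines $s$ modulo a prime dividing the order of $g$.

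*Suppose $(a,b)$ violates (T2) at level $m$ for the prime $p$.* Put $e=Ka+Kb$ and $g=(b+e)-(a+e)\in H_e$. The order of $g$ divides $K$ but not $K_p$, so it has a prime divisor $\ell\ne p$.

We use the familiar device of multiplying each constraint by a fresh variable [Ehrenfeucht and Karpinski 1990]. Introduce $z_j\in\mathbb Z/p$, and let $\chi(x,z)$ indicate that $\sum_jz_jv_j(x)=1$ in $\mathbb Z/p$. By Lemma 4.3, both $\chi$ and $1-\chi$ have bounded degree as maps to $\mathbb Z/K_p$. Each of their summands is a sum of tests, so $\chi$ is a $p$-switch.

Exactly $t=(2^n-s)p^{k-1}$ assignments have $\chi=1$. The integral $u$ supplied by Lemmas 4.4 and 4.2 satisfies
$$
u+e=2^np^k(a+e)+tg
$$
in $H_e$. It determines $t\bmod\ell$, and hence $s\bmod\ell$. ∎

## 5. Polynomial-time inference

The algorithm rests on the following theorem, proved in Section 6. Its constant is independent of the size of the formula, so it also applies to marginals with exponentially many terms.

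**Theorem 5.1 (Locality).** *Let $\mathcal A$ be tame, and fix $d$ and a level $m$. There is an $r\ge1$ such that every formula $G$ of level $m-1$ and width $d$ on $\{0,1\}^n$ satisfies, in level-$m$ arithmetic:*

- **(L1)** *If $n\ge r$, then $G(\mathbf 0)\preceq G(x)$ for some $x\ne\mathbf 0$.*
- **(L2)** *If $e$ is idempotent and all values of $G$ lie in $U_e$, then the $H_e$-valued map $G+e$ has degree at most $r$.*

### 5.1. Marginalization over a Hamming ball

Fix a point $o$ in a product $X_1\times\cdots\times X_n$. Let $|x|$ be the number of coordinates in which $x$ differs from $o$. Write $z\le x$ if $z$ is obtained from $x$ by resetting some coordinates to their values in $o$. For a map $P$ into an abelian group, Möbius inversion gives
$$
\widehat P(x)=\sum_{z\le x}(-1)^{|x|-|z|}P(z),\qquad P(x)=\sum_{z\le x}\widehat P(z).
$$
The degree of $P$ is at most $r$ exactly when $\widehat P(x)$ vanishes for all $|x|>r$.

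**Theorem 5.2.** *Let $r$ be as in Theorem 5.1. Suppose every $|X_i|\ge2$ and $n\ge rK|S|$. For $|x|\le r$, let $w(x)$ be the integer in $[K,2K)$ such that*
$$
w(x)\equiv\sum_{z\ge x,\ |z|\le r}(-1)^{|z|-|x|}\prod_{i:\,z_i=o_i}|X_i|\pmod K.
$$
*Then every formula $G$ of level $m-1$ and width $d$ satisfies, at level $m$,*
$$
\sum_xG(x)=\sum_{|x|\le r}w(x)\,G(x).\tag{1}
$$

*Proof.* Put $e=\sum_{|x|\le r}KG(x)$. If $|x|>r$, view $\{z:z\le x\}$ as a Boolean cube with origin $x$. By (L1), some $z<x$ has $G(x)\preceq G(z)$. Induction on $|x|$ shows that every value of $G$ lies in $U_e$.

Let $\sigma$ be the left side of (1), and fix $x$. Choose $K|S|$ disjoint groups of $r$ variables, and one alternative value for each of these variables. Applying (L1) in each group gives $K|S|$ distinct points $z$ with $G(x)\preceq G(z)$. By Lemma 2.3, $\sigma+KG(x)=\sigma$. Hence $\sigma+e=\sigma$, so $\sigma=\sum_xP(x)$ in $H_e$, where $P=G+e$.

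Applying (L2) to the cubes $\{z:z\le x\}$ shows that $\widehat P(x)$ vanishes for $|x|>r$. Therefore
$$
\sigma=\sum_{|z|\le r}\Bigl(\prod_{i:\,z_i=o_i}|X_i|\Bigr)\widehat P(z)
=\sum_{|x|\le r}w(x)\,(G(x)+e).
$$
Since every $w(x)\ge K$, adding $e$ does not change the right side of (1). The two expressions are therefore equal. ∎

*Proof of Theorem 3.2(1).* Remove variables with one-element domains. Once the blocks above $J_m$ are fixed, the function being marginalized over $J_m$ is a formula of level $m-1$ and width $d$.

If $|J_m|<rK|S|$, enumerate the assignments to $J_m$. Otherwise use (1), which involves at most $(1+\sum_i|X_i|)^r$ assignments, with weights computable in polynomial time. There are $M$ nested sums, each now of polynomial length. ∎

### 5.2. The limits of the algorithm

The proof gives no explicit bound on $r$, but $r$ can be found by search. It suffices to check (L1) for $n=r$ and (L2) for $n=r+1$, and the finitely many functions involved can be generated from the operation tables.

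The bound on arity is needed. Take $S=\{0,\ldots,5\}$, with addition modulo $6$ as expansion and $\min$ as marginalization. This algebra is tame. Barrington et al. [1994] construct a polynomial modulo $6$ of degree $O(\sqrt k)$ whose only zero in $\{0,1\}^k$ is the origin.

Substituting $v_1,\ldots,v_k$ into this polynomial gives a factor-graph of size $2^{O(\sqrt k\log k)}$ whose integral is $0$ exactly when the CNF formula is satisfiable. A polynomial-time algorithm for tables of unrestricted arity would thus solve 3-SAT in time $2^{o(k)}$, contradicting the Exponential Time Hypothesis [Impagliazzo et al. 2001].

## 6. Algebra of generic values

We now prove Theorem 5.1. A formula can behave irregularly on a small set, as a conjunction does at its one satisfying assignment. We construct a space in which such sets are nowhere dense, and show that every formula over a tame algebra has a continuous generic value.

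Passing to ultraproducts of polynomials is a standard method [Tao and Ziegler 2012]. The recurrence arguments are modelled on the theory of distal systems [Furstenberg 1981], and we prove the versions needed here.

### 6.1. The limit space

Fix a nonprincipal ultrafilter on $\mathbb N$, and let $X$ be an ultraproduct of cubes $\{0,1\}^{n_k}$. A set, map, family or formula is **internal** if it is an ultraproduct of finite ones. Internal sums in a finite monoid are defined in the same way.

We use Łoś's theorem, which transfers first-order properties from finite objects to internal ones. In particular, an internal family of nonnegative hyperintegers has a maximum. So if each member is finite, the family has a common finite bound.

A **polynomial** is an internal map of finite degree from $X$ to an ordinary finite abelian group. Finite tuples of polynomials are polynomials. For a set $\pi$ of primes with complement $\pi'$, primary decomposition gives $P=(P_\pi,P_{\pi'})$. A **$\pi$-polynomial** takes values in a $\pi$-group. Every coordinate of $X$ can be regarded as a $p$-polynomial for any prime $p$.

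Map $X$ into the product of the target groups of all polynomials, and let $\Omega$ be the closure of its image. This is a compact Hausdorff space containing $X$ as a dense subset. Every polynomial extends continuously to $\Omega$. The nonempty fibres of polynomials, called **cells**, form a base of clopen sets. By compactness, every continuous map from a cell to a finite set factors through a polynomial.

For a finite, possibly empty, set $\delta$ of coordinates, flipping those coordinates preserves degree. It therefore extends to a homeomorphism $\xi\mapsto\xi^\delta$ of $\Omega$. For disjoint sets $\delta_i$, write $\delta_I=\bigcup_{i\in I}\delta_i$.

**Lemma 6.1.** Let $P$ be a polynomial, $\xi\in\Omega$, and $\delta_1,\delta_2,\ldots$ pairwise disjoint finite sets of coordinates. For every set $\pi$ of primes there are a nonempty finite $I$ and an $i\in I$ with
$$
P_\pi(\xi^{\delta_I})=P_\pi(\xi^{\delta_i}),\qquad P_{\pi'}(\xi^{\delta_I})=P_{\pi'}(\xi).
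$$
In particular, taking $\pi=\emptyset$, some nonempty $I$ has $P(\xi^{\delta_I})=P(\xi)$.

*Proof.* Let $P$ have degree $D$ and target $A$. On each finite cube, the map $I\mapsto P(\xi^{\delta_I})$ has degree at most $D$, since some point of $X$ gives the same finitely many values.

By Ramsey's theorem, pass to an infinite set of indices on which the Möbius coefficients depend only on cardinality. There
$$
P(\xi^{\delta_I})=\sum_{j\le D}\binom{|I|}{j}c_j.
$$
Choose $|I|\ge1$ congruent to $1$ modulo the $\pi$-part of $D!\,|A|$, and to $0$ modulo its $\pi'$-part. Since $j!\binom tj$ is an integer polynomial in $t$, both equalities follow. ∎

**Lemma 6.2.** For every $\xi\in\Omega$, the orbit $\{\xi^\delta:\delta\text{ finite}\}$ is dense.

*Proof.* First consider the all-zero point $o\in X$. A point of least Hamming weight in a nonempty fibre $P^{-1}(v)\cap X$ has finite weight. Otherwise Lemma 6.1, applied to singletons in its support, would give a lighter point in the same fibre. So the orbit of $o$ is dense.

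Now let $Z$ be the orbit closure of $\xi$. We show by induction on $D$ that some $\eta\in Z$ agrees with $o$ on all coordinates and all polynomials of degree at most $D$. For $D=0$, any finite set of coordinates can be made zero by flipping, and compactness applies.

Suppose $\eta$ works for $D-1$, and let $\deg P\le D$. For finite $\delta$, the map
$$
x\mapsto P(x\text{ with }\delta\text{ set to }1)-P(x\text{ with }\delta\text{ set to }0)
$$
has degree at most $D-1$. Hence $P(\eta^\delta)-P(\eta)=P(o^\delta)-P(o)$.

It follows that $P(Z)$ contains a translate of the finite set $P(\Omega)$. Since $P(Z)\subseteq P(\Omega)$, the two sets are equal, and $P(o)\in P(Z)$. This applies to every finite tuple of polynomials of degree at most $D$, including coordinates, so compactness completes the induction.

A final use of compactness gives $o\in Z$, and thus $Z=\Omega$. ∎

### 6.2. Decomposition by primes

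Write $\xi\sim_p\eta$ if all $p'$-polynomials agree at $\xi$ and $\eta$. Such points have the same coordinates.

**Lemma 6.3.** If $\xi$ and $\eta$ have the same coordinates, there is a $\zeta\sim_p\xi$ that agrees with $\eta$ on all $p$-polynomials.

*Proof.* Fix a polynomial $P$. By Lemma 6.2, choose $\delta_1,\delta_2,\ldots$ successively so that $\xi^{\delta_i}$ agrees with $\eta$ on $P$ and on the coordinates in $\delta_1\cup\cdots\cup\delta_{i-1}$. These sets are disjoint.

Lemma 6.1 now gives a point that agrees with $\eta$ on $P_p$ and with $\xi$ on $P_{p'}$. Compactness gives one point that works for all $P$. ∎

**Lemma 6.4.** If $\xi\sim_p\eta$, there are arbitrarily small cells $W\ni\xi$ and $W'\ni\eta$ such that every point of either cell is $\sim_p$-related to a point of the other.

*Proof.* We first show that, for each cell $C\ni\eta$, there is a finite set $\Delta$ of coordinates with the following property: every point that agrees with $\eta$ on $\Delta$ has the same coordinates as some point of $C$.

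Suppose not. The coordinate vectors of $C$ form a closed set in the product topology. We can therefore choose finite sets $\emptyset=\Delta_0\subseteq\Delta_1\subseteq\cdots$ and $\delta_i\subseteq\Delta_i\setminus\Delta_{i-1}$ such that no point of $C$ agrees with $\eta^{\delta_i}$ on $\Delta_i$. For nonempty $I$ with least element $i$, the point $\eta^{\delta_I}$ agrees with $\eta^{\delta_i}$ on $\Delta_i$. So it lies outside $C$, contradicting Lemma 6.1.

Now choose a polynomial $P$ whose fibres $C\ni\xi$ and $C'\ni\eta$ are as small as required. Choose $\Delta$ with the above property for both. Let $W,W'$ be the subsets of $C,C'$ that agree with $\xi$ on $\Delta$.

Given $\xi'\in W$, take $\eta'\in C'$ with the same coordinates. Lemma 6.3 gives $\zeta\sim_p\xi'$ with $P_p(\zeta)=P_p(\eta)$. Also $P_{p'}(\zeta)=P_{p'}(\xi)=P_{p'}(\eta)$, so $\zeta\in W'$. The other direction is symmetric. ∎

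**Lemma 6.5.** Let $f$ be a continuous map from a cell $W$ to a finite abelian $\ell$-group. Suppose $f$ is invariant under $\sim_p$ within $W$ for every prime $p\ne\ell$. Then $f$ is the restriction of a polynomial.

*Proof.* Let $f$ factor through a polynomial $P$, and suppose $\xi,\eta\in W$ agree on all $\ell$-polynomials. Starting from $\xi$, apply Lemma 6.3 for each prime $p\ne\ell$ occurring in the target of $P$, replacing the values of the $p$-polynomials by their values at $\eta$.

Every step stays in $W$, since each primary component of the polynomial defining $W$ keeps its value. Every step preserves $f$, and the last point has $P$-value $P(\eta)$. Thus $f(\xi)=f(\eta)$.

The pairs in $W^2$ on which $f$ differs form a compact set, and each such pair is separated by an $\ell$-polynomial. A finite tuple $Q$ of $\ell$-polynomials therefore separates them all. So $f=h\circ Q$ on $W$ for some map $h$, and Lemma 4.3 applies. ∎

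### 6.3. The generic value of a marginal

From now on $\mathcal A$ is tame and all formulas have width $d$.

**Definition 6.6.** An internal formula $F$ of level $m$ is **regular** if there is a continuous map $F^*:\Omega\to S$, its **generic value**, such that

- **(R1)** $F=F^*$ on $X\cap O$ for some dense open $O\subseteq\Omega$;
- **(R2)** $(F(x),F^*(x))\in T_\infty^m$ for all $x\in X$;
- **(R3)** $(F^*(\xi),F^*(\eta))\in T_p^m$ whenever $\xi\sim_p\eta$.

**Lemma 6.7.** Suppose all internal formulas of level $m-1$ are regular, on every ultraproduct of cubes. Then, at level $m$:

1. Let $W$ be a cell, $e$ an idempotent, and $(G_y)$ an internal family of such formulas with $G_y^*(W)\subseteq U_e$. There is an internal family of $H_e$-valued polynomials $\alpha_y$, with a common finite degree bound, such that $\alpha_y=G_y^*+e$ on $W$ and $\alpha_y=G_y+e$ on $W\cap X$.
2. The conclusion of Theorem 5.1 holds.

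*Proof.* For any such formula $G$ and any $x\in X$, (R2) and (T1) give
$$
G(x)\preceq G^*(x),\qquad G(x)+e=G^*(x)+e\ \text{ if }G^*(x)\in U_e.\tag{2}
$$
The first statement follows by multiplying (T1) by $K$, and the second by adding $e$.

(1) If $\xi\sim_p\eta$ in $W$, then (R3) and (T2) give
$$
K_p(G_y^*(\xi)+e)=K_p(G_y^*(\eta)+e).
$$
So the $\ell$-component of $G_y^*+e$ is invariant under $\sim_p$ whenever $p\ne\ell$. By Lemma 6.5, $G_y^*+e$ agrees on $W$ with a polynomial. By (2), so does $G_y+e$ on $W\cap X$.

The least degree of an internal map $X\to H_e$ that agrees with $G_y+e$ on $W\cap X$ is an internal function of $y$. All its values are finite, so they have a common finite bound. Choose the maps $\alpha_y$ internally within this bound. They equal $G_y^*+e$ on $W$ by density.

(2) If (L1) fails for arbitrarily large $n$, an ultraproduct of counterexamples gives a formula $G$ with infinitely many coordinates and $G(o)\not\preceq G(x)$ for all $x\in X\setminus\{o\}$. By Lemma 6.1, the open set $\{\xi\ne o:G^*(\xi)=G^*(o)\}$ is nonempty. By (R1), it contains an $x\in X$ with $G(x)=G^*(o)$. This contradicts (2).

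If (L2) fails for every $r$, take counterexamples with the same $e$ and degrees tending to infinity. Their ultraproduct $G$ has $G^*(\Omega)\subseteq U_e$ by (R1), but $G+e$ has infinite degree. This contradicts part (1) with $W=\Omega$. ∎

**Proposition 6.8.** Every internal formula is regular.

*Proof.* We use induction on the level. A leaf depends on at most $d$ coordinates, so it extends continuously to $\Omega$ and is its own generic value.

For the inductive step, work at level $m$ and write $F=\sum_{y\in Y}G_y$. Every $G_y$ is regular, and Lemma 6.7 supplies a constant $r$.

**Step 1: constructing the generic value.** It suffices to construct a continuous map satisfying (R1) and (R2) near each $\xi\in\Omega$. By (R1) and continuity, these local maps agree on overlaps.

Let $S_\xi$ be the set of values $a$ such that, for every neighbourhood $V$ of $\xi$, infinitely many $y$ have $a\in G_y^*(V)$. Since $S$ is finite, there are a cell $W\ni\xi$ and a finite $Y_0\subseteq Y$ with $G_y^*(W)\subseteq S_\xi$ for all $y\notin Y_0$. Put
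$$
e=\sum_{a\in S_\xi}Ka,\qquad \rho=\sum_{y\notin Y_0}G_y .
$$
Apply Lemma 6.7(1) to the indices outside $Y_0$, and let $\alpha=\sum_{y\notin Y_0}\alpha_y$, summed in $H_e$. The common degree bound makes $\alpha$ a polynomial, and $\alpha=\rho+e$ on $W\cap X$. On $W$, define
$$
F^*=\sum_{y\in Y_0}G_y^*+\alpha .
$$
For $x\in W\cap X$,
$$
(F(x),F^*(x))=\sum_{y\in Y_0}(G_y(x),G_y^*(x))+(\rho(x),\rho(x))+(0,e)\in T_\infty^m,
$$
which is (R2). Moreover, $F^*=F+e$ at the points of $X$ in a dense open subset of $W$. For (R1), it remains to show that $F$ generically absorbs $e$ near $\xi$.

Fix $a\in S_\xi$. Let $O_t$ be the open set of points $\eta$ such that $a\preceq G_y^*(\eta)$ for at least $t$ indices $y$.

**Claim.** If $O$ is open and $\xi\in\overline O$, then $\xi\in\overline{O\cap O_t}$ for every finite $t$.

The case $t=0$ is trivial. Assume the claim for $t$. Since $O$ may be intersected with any open neighbourhood of $\xi$, it suffices to show that $O\cap O_{t+1}\ne\emptyset$.

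We choose disjoint finite sets $\delta_1,\ldots,\delta_r$ of coordinates and $t$-element sets $Y_1,\ldots,Y_r\subseteq Y$. Put
$$
V_i=\{\eta\in O:a\preceq G_y^*(\eta)\text{ for all }y\in Y_i\}.
$$
Let $N_i$ be the open set of points $\eta$ that agree with $\xi$ on $\delta_1\cup\cdots\cup\delta_{i-1}$ and satisfy $\eta^{\delta_I}\in V_{\min I}$ for every nonempty $I\subseteq\{1,\ldots,i-1\}$. We maintain $\xi\in N_i$, starting with $N_1=\Omega$.

By the inductive hypothesis, $N_i\cap O\cap O_t$ is nonempty. By Lemma 6.2 it contains some $\xi^{\delta_i}$, and $\delta_i$ is then disjoint from the earlier sets. Let $Y_i$ witness that $\xi^{\delta_i}\in O_t$. Since $\xi\in N_i$ and $\xi^{\delta_i}\in N_i\cap V_i$, we have $\xi\in N_{i+1}$.

Since $a\in S_\xi$, some $y\notin Y_1\cup\cdots\cup Y_r$ has $a\in G_y^*(N_{r+1})$. By (R1), there is an $x\in X\cap N_{r+1}$ with $G_y(x)=a$.

The map $I\mapsto G_y(x^{\delta_I})$ is given by a formula of width $d$ on $\{0,1\}^r$. By (L1) and (2), some nonempty $I$ has
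$$
a\preceq G_y(x^{\delta_I})\preceq G_y^*(x^{\delta_I}).
$$
The point $x^{\delta_I}$ also lies in $V_{\min I}$, which provides $t$ further indices. So it lies in $O\cap O_{t+1}$, proving the claim.

Apply the claim with $t=K|S|$ and $O=\Omega\setminus\overline{O_t}$. Since $O\cap O_t=\emptyset$, we get $\xi\notin\overline O$. Thus $O_t$ is dense in a neighbourhood of $\xi$.

Near each point of $O_t$, the same $t$ indices remain witnesses. By (R1) for these finitely many formulas, we have $a\preceq G_y(x)$ for all of them at the points $x\in X$ of a dense open subset. Lemma 2.3(3) then gives $F(x)+Ka=F(x)$. Intersecting over $a\in S_\xi$ proves (R1) near $\xi$.

**Step 2: comparing generic values.** Let $\xi\sim_p\eta$. For each $(a,b)\in S^2$, count the indices $y$ with $(G_y^*(\xi),G_y^*(\eta))=(a,b)$, capping the count at $K$. Among all $\sim_p$-related pairs with the same two values of $F^*$, we may assume that $(\xi,\eta)$ maximizes the sum of these capped counts.

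Let $Y_0$ now be a finite set of indices witnessing the capped counts. Let $E\subseteq T_p^{m-1}$ be the set of pairs whose capped count is $K$. Choose cells $W\ni\xi$ and $W'\ni\eta$ as in Lemma 6.4, on each of which $F^*$ and all $G_y^*$ with $y\in Y_0$ are constant. Maximality implies
$$
(G_y^*(\xi'),G_y^*(\eta'))\in E
\quad\text{for }y\notin Y_0,\ \xi'\in W,\ \eta'\in W',\ \xi'\sim_p\eta'.\tag{3}
$$
Indeed, the old witnesses persist, and a new pair outside $E$ would increase a capped count.

Put $(e,e')=\sum_{(a,b)\in E}K(a,b)\in T_p^m$. Every point of either cell has a related point in the other. So (3) gives $G_y^*(W)\subseteq U_e$ and $G_y^*(W')\subseteq U_{e'}$ for $y\notin Y_0$.

Lemma 6.7(1) supplies polynomials $\alpha_y$ for $(W,e)$ and $\beta_y$ for $(W',e')$. Let $\alpha$ and $\beta$ be their sums over $y\notin Y_0$. The witnesses contain $K$ copies of each pair in $E$, so their sum absorbs $(e,e')$. By (R1) and continuity,
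$$
(F^*(\xi),F^*(\eta))=\sum_{y\in Y_0}(G_y^*(\xi),G_y^*(\eta))+(\alpha(\xi),\beta(\eta)).\tag{4}
$$

Let $\Lambda$ be the subgroup of $H_e\times H_{e'}$ generated by
$$
(a+e,\ b+e'),\qquad (K_{p'}a+e,\ e'),\qquad (e,\ K_{p'}b+e'),\qquad (a,b)\in E.
$$
Each of these is $(e,e')$ plus a generator of $T_p^m$. Since $\Lambda$ is finite, $\Lambda\subseteq T_p^m$. We show that every primary component of $(\alpha(\xi),\beta(\eta))$ lies in $\Lambda$.

- *A prime $\ell\ne p$.* Take $x\in W\cap X$ and a related $\eta'\in W'$. By (3), $(\alpha_y(x),\beta_y(\eta'))\in\Lambda$. The $\ell$-component of $\beta_y$ is a $p'$-polynomial, so it has the same value at $x$ and $\eta'$. Thus $(\alpha_y(x),\beta_y(x))_\ell\in\Lambda$. Summing over $y$ and using density gives $(\alpha(\xi),\beta(\xi))_\ell\in\Lambda$. Finally, $\beta(\xi)_\ell=\beta(\eta)_\ell$.

- *The prime $p$.* Let $A$ and $B$ be the groups generated by the elements $a+e$ and $b+e'$, respectively, for $(a,b)\in E$. By (3), $\alpha_y(W)\subseteq A$ and $\beta_y(W')\subseteq B$. Summing at points of $X$ and using density gives $\alpha(\xi)\in A$ and $\beta(\eta)\in B$. The group $\Lambda$ contains $K_{p'}A\times K_{p'}B$, which is the entire $p$-component of $A\times B$.

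Every term on the right of (4) therefore lies in $T_p^m$. This proves (R3) and completes the induction. ∎

Proposition 6.8 and Lemma 6.7(2) prove Theorem 5.1. This completes the proof of Theorem 3.2.

## Conclusion

For finite commutative monoids and factors of bounded arity, this paper answers three questions.

**(I)** *Which operations make inference easy?* Unless $\mathrm{NP}=\mathrm{RP}$, exactly the tame ones, and these can be recognized efficiently from their tables.

**(II)** *What makes the others hard?* Either a marginalization fails to absorb an exceptional value, or it counts modulo one prime a condition expressible modulo another.

**(III)** *What replaces the distributive law?* In every tame case, identity (1) reduces each marginalization to polynomially many terms, regardless of loops in the graph.

The algorithm also applies to semigroups whenever adjoining an identity gives a tame algebra, but our hardness proof uses identities. We leave open the classification for semigroups without identities, for tables of unbounded arity, and for instances restricted to trees.

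## References

- M. Abo Khamis, H. Q. Ngo, and A. Rudra. 2016. FAQ: Questions asked frequently. In *PODS*.
- E. Aichinger and J. Moosbauer. 2021. Chevalley–Warning type results on abelian groups. *J. Algebra* 569.
- S. M. Aji and R. J. McEliece. 2000. The generalized distributive law. *IEEE Trans. Inform. Theory* 46.
- D. A. M. Barrington, R. Beigel, and S. Rudich. 1994. Representing Boolean functions as polynomials modulo composite numbers. *Comput. Complexity* 4.
- D. A. M. Barrington, P. McKenzie, C. Moore, P. Tesson, and D. Thérien. 2000. Equation satisfiability and program satisfiability for finite monoids. In *MFCS*.
- B. Borchert. 1995. On the acceptance power of regular languages. *Theoret. Comput. Sci.* 148.
- A. Ehrenfeucht and M. Karpinski. 1990. The computational complexity of (XOR, AND)-counting problems. Technical report, ICSI.
- T. Eiter and R. Kiesel. 2023. Semiring reasoning frameworks in AI and their computational complexity. *J. Artif. Intell. Res.* 77.
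- H. Furstenberg. 1981. *Recurrence in Ergodic Theory and Combinatorial Number Theory*. Princeton University Press.
- C. Glaßer. 2004. Counting with counterfree automata. ECCC TR04-011.
- M. Goldmann and A. Russell. 2002. The complexity of solving equations over finite groups. *Inform. and Comput.* 178.
- P. M. Idziak, P. Kawałek, and J. Krzaczkowski. 2020. Intermediate problems in modular circuits satisfiability. arXiv:2002.08626.
- R. Impagliazzo, R. Paturi, and F. Zane. 2001. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63.
- C. Pralet, G. Verfaillie, and T. Schiex. 2007. An algebraic graphical model for decision with uncertainties, feasibilities, and utilities. *J. Artif. Intell. Res.* 29.
- S. Ravanbakhsh and R. Greiner. 2014. Revisiting algebra and complexity of inference in graphical models. arXiv:1409.7410.
- P. P. Shenoy and G. Shafer. 1990. Axioms for probability and belief-function propagation. In *Uncertainty in Artificial Intelligence 4*.
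- T. Tao and T. Ziegler. 2012. The inverse conjecture for the Gowers norm over finite fields in low characteristic. *Ann. Comb.* 16.
- L. G. Valiant and V. V. Vazirani. 1986. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.
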